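# Accuracy of sequential low-rank approximation and projection for tensors of arbitrary order and multilinear rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential low-rank approximation and projection (SeLRAP) is a non-iterative algorithm for low-multilinear-rank (mrank) tensor approximation. Goulart and Comon proved that it is at least as accurate as the sequentially truncated higher-order SVD (SeMP) for rank-$(1,L,L)$ approximation of third-order tensors, and left the general case open. We prove this for every order and every mrank. We then compare SeLRAP with the global optimum, using a singular value ratio $\tau$ obtained from the algorithm's own factorizations. If $\tau\le1/4$, SeLRAP retains at most a fraction $2\tau^2$ of the excess squared error of SeMP, and its squared error is within a factor $1+2\tau^4$ of the minimum. The constants are independent of order, dimensions and mrank. Both exponents are optimal, and SeMP does not reach the exponent 4. Finally, consider a low-mrank $I\times\dots\times I$ signal of fixed order $N\ge3$ and fixed mrank in standard Gaussian noise. If its strength grows faster than $I^{N/4}$, then with probability tending to one SeLRAP is within $o(\sqrt I)$ of every best approximation.

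**Key words.** Multilinear rank, low-rank approximation, higher-order SVD, global optimality, tensor.

**AMS subject classifications.** 15A69, 15A18, 65F99.

## 1. Introduction

Compressing a tensor $\mathcal X\in\mathbb C^{I_1\times\dots\times I_N}$ onto small modal subspaces is a basic task in multiway data analysis. Given $\mathbf m=(R_1,\dots,R_N)$ with $1\le R_n\le I_n$, its least-squares formulation is

$$\varepsilon^\star=\min\{\|\mathcal X-\mathcal Y\|^2:\ \operatorname{mrank}(\mathcal Y)\le\mathbf m\}.\tag{1}$$

The minimum is attained, and $\mathcal X^\star$ denotes any minimizer.

The standard non-iterative methods are the truncated higher-order SVD (THOSVD) [3] and its sequentially truncated variant [10], called SeMP in [6]. Their squared errors are at most $N\varepsilon^\star$. Goulart and Comon [6] appended a stage of backward projections to SeMP and named the result SeLRAP. It outperformed SeMP in their simulations for many mranks, but their proof covers only $N=3$ and $\mathbf m=(1,L,L)$. It also does not say how much the projections gain.

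### 1.1. Comparison with SeMP

Write $\hat{\mathcal X}_{\rm Alg}$ for the output of an algorithm and $\varepsilon_{\rm Alg}=\|\mathcal X-\hat{\mathcal X}_{\rm Alg}\|^2$. Our first result, Theorem 2, is an exact formula for $\varepsilon_{\rm SeMP}-\varepsilon_{\rm SeLRAP}$ as a sum of squares. It holds for every tensor and every $\mathbf m$. The difference is positive unless the two outputs coincide.

### 1.2. Comparison with the best approximation

Our main result, Theorem 5, shows that under a gap condition the backward projections achieve nearly all of the improvement that any method could achieve. For instance, if the computable ratio $\tau$ defined in (12) is at most $1/4$, then

$$\varepsilon_{\rm SeLRAP}-\varepsilon^\star\le2\tau^2(\varepsilon_{\rm SeMP}-\varepsilon^\star),\qquad\varepsilon_{\rm SeLRAP}\le(1+2\tau^4)\,\varepsilon^\star.$$

The condition involves only spectral norms of the discarded parts, so the optimal error need not be small relative to $\|\mathcal X\|^2$. Theorem 5 uses a still weaker norm, which lets us treat strong Gaussian noise. Some condition is necessary, because the worst-case factor of SeLRAP is exactly $N$ for $N\ge3$ (Proposition 11).

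### 1.3. Basic definitions and notation

Calligraphic letters denote tensors. We write $\mathcal Y_{\langle n\rangle}$ for the mode-$n$ unfolding and $\bullet_n$ for the mode-$n$ product, so that $(\mathcal Y\bullet_nA)_{\langle n\rangle}=A\mathcal Y_{\langle n\rangle}$. The mrank is the tuple of ranks of the unfoldings.

The Frobenius norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_2$ is the spectral norm. Singular values $\sigma_j(A)$ are in decreasing order and padded with zeros. All projectors are orthogonal, and $P^\perp=\mathrm{Id}-P$. The *row projector* of $A$ is $A^\dagger A$, where $A^\dagger$ is the pseudo-inverse.

### 1.4. Paper organization

Section 2 reviews earlier guarantees. Section 3 proves the two comparisons. Section 4 applies them to noisy tensors and to deflation. Section 5 examines sharpness, and section 6 concludes.

## 2. State of the art

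### 2.1. Truncated and sequentially truncated HOSVD

The bound $\varepsilon_{\rm SeMP}\le N\varepsilon^\star$ goes back to the analysis in [10]. Fahrbach and Ghadiri [5] showed that the factor $N$ is tight for THOSVD. For $N\ge3$, they showed the same for SeMP and for the higher-order orthogonal iteration (HOOI) of [4] started from THOSVD.

### 2.2. Backward projections

Backward projections were introduced for rank-one approximation in the algorithm SeROAP [2], which was shown there to be at least as accurate as SeMP for $N=3$. SeLRAP extends SeROAP to arbitrary $\mathbf m$, and the following is the most general comparison we know.

**Theorem 1** (Theorem 5 and Corollary 7 of [6]). *If $N=3$, $\mathbf m=(1,L,L)$ and the modes are processed in the natural order, then $\varepsilon_{\rm SeLRAP}\le\varepsilon_{\rm SeMP}$ and $\varepsilon_{\rm SeLRAP}\le3\varepsilon^\star$.*

Its proof uses an explicit expression for the last projector, which is available because the tensor becomes a matrix after one contraction.

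### 2.3. Refinement by orthogonal iteration

Convergence of the HOOI iterates is studied in [12]. For a third-order signal in Gaussian noise, Zhang and Xia [13] proved that HOOI attains the minimax rate above signal strength $I^{3/4}$. They also gave conditional evidence that polynomial-time methods fail below it. Luo, Raskutti, Yuan and Zhang [9] showed that one well-initialized HOOI step already gives a reconstruction error that is optimal up to a constant factor. A random matrix analysis of that step appears in [8].

These statistical results measure the distance to an underlying signal. Ours compare the output with the global minimizer of (1). The restricted norm in (6) is modeled on the blockwise noise measures of [9].

## 3. Sequential low-rank approximation and projection

### 3.1. Formulation

For $1\le n\le N+1$, let $\mathbb T_n=\mathbb C^{R_1\times\dots\times R_{n-1}\times I_n\times\dots\times I_N}$, and let $\mathbb L_n$ be the set of its tensors with mrank at most $\mathbf m$. In particular, $\mathbb L_{N+1}=\mathbb T_{N+1}$.

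A mode-$n$ product never enlarges the column space of another unfolding. Hence a mode-$n$ product with an $R_n\times I_n$ matrix maps $\mathbb L_n$ into $\mathbb L_{n+1}$, and one with an $I_n\times R_n$ matrix maps $\mathbb L_{n+1}$ into $\mathbb L_n$.

The algorithm of [6] has two stages.

1. *Dimension reduction.* Set $\mathcal W^{(1)}=\mathcal X$. For $n=1,\dots,N$, let $W_n=\mathcal W^{(n)}_{\langle n\rangle}$, let $U_n$ hold $R_n$ leading orthonormal left singular vectors of $W_n$, and set $\mathcal W^{(n+1)}=\mathcal W^{(n)}\bullet_nU_n^H$.
2. *Projection.* Set $\mathcal Z^{(N+1)}=\mathcal W^{(N+1)}$. For $n=N,\dots,1$, let $S_n=\mathcal Z^{(n+1)}_{\langle n\rangle}$ and $Q_n=S_n^\dagger S_n$, and define $\mathcal Z^{(n)}$ by $\mathcal Z^{(n)}_{\langle n\rangle}=W_nQ_n$.

The outputs are $\hat{\mathcal X}_{\rm SeMP}=\mathcal W^{(N+1)}\bullet_{n=1}^NU_n$ and $\hat{\mathcal X}_{\rm SeLRAP}=\mathcal Z^{(1)}$. Ties are broken arbitrarily but identically in both methods. Other processing orders amount to relabeling the modes. Since $\mathcal Z^{(n)}=\mathcal Z^{(n+1)}\bullet_n(W_nS_n^\dagger)$, we have $\mathcal Z^{(n)}\in\mathbb L_n$.

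For a matrix $Y$ of the size of $W_n$, write $Y'=U_n^HY$ and $Y''=Y-U_nY'$. Let $E_n=W_n''$ be the discarded part. It satisfies $E_n(W_n')^H=0$ and $\|E_n\|_2=\sigma_{R_n+1}(W_n)$. In particular $E_NQ_N=0$, so the step $n=N$ above agrees with the initialization in [6]. By Pythagoras,

$$\|W_n-Y\|^2=\|W_n'-Y'\|^2+\|E_n-Y''\|^2.\tag{2}$$

Finally, put

$$e_n=\|E_n\|^2,\qquad g_n=\|E_nQ_n\|,\qquad F_n=E_nQ_n^\perp,\qquad G=\sum_{n=1}^Ng_n^2.$$

Repeated use of (2) gives $\varepsilon_{\rm SeMP}=\sum_ne_n$.

### 3.2. Comparison with SeMP

Each backward step is a least-squares update of one factor, which suggests an induction over the modes.

**Theorem 2.** *For every $N$, $\mathbf m$ and $\mathcal X$,*

$$\varepsilon_{\rm SeMP}-\varepsilon_{\rm SeLRAP}=G+\sum_{n=1}^N\|(W_n'-S_n)Q_n\|^2.\tag{3}$$

*Hence $\varepsilon_{\rm SeLRAP}\le\varepsilon_{\rm SeMP}$. Equality holds if and only if $G=0$, and then the outputs coincide.*

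*Proof.* Let $r_n=\|\mathcal W^{(n)}-\mathcal Z^{(n)}\|^2$, so that $r_{N+1}=0$ and $r_{n+1}=\|W_n'-S_n\|^2$. Since $S_nQ_n^\perp=0$,

$$W_nQ_n^\perp=U_n(W_n'-S_n)Q_n^\perp+F_n,$$

and the two terms are orthogonal. Therefore

$$r_n=r_{n+1}-\|(W_n'-S_n)Q_n\|^2+e_n-g_n^2.\tag{4}$$

Summing over $n$ gives (3), and equality of the errors forces $G=0$.

Conversely, suppose that $\mathcal Z^{(n+1)}=\mathcal W^{(N+1)}\bullet_{m>n}U_m$, which is true for $n=N$. This tensor equals $\mathcal W^{(n+1)}\bullet_{m>n}U_mU_m^H$, so $S_n=W_n'P$ for a projector $P$. Then $PQ_n=Q_n$ and $W_n'Q_n=S_n$, whence $W_nQ_n=U_nS_n+E_nQ_n$. If $g_n=0$, the supposition passes to $n-1$. Thus $G=0$ makes the outputs equal. ∎

For later use, (4) also gives

$$r_n\le\bar r_n:=\sum_{m\ge n}\|F_m\|^2,\qquad\bar r_n\le\bar r_1=\varepsilon_{\rm SeMP}-G.\tag{5}$$

### 3.3. Comparison with the best approximation

Assume that $s_n:=\sigma_{R_n}(S_n)>0$ for every $n$. Call $\Pi$ a *product projector* for mode $n$ if multiplying a mode-$n$ unfolding by $\Pi$ on the right amounts to applying, in each mode $m>n$, a projector of rank at most $2R_m$. Define

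$$\gamma_n=\frac{\max_\Pi\|F_n\Pi\|_2}{s_n},\qquad\alpha_n=\frac{\|E_nQ_n\|_2}{s_n},\tag{6}$$

where $\Pi$ ranges over the product projectors, and set

$$\theta=\Big(\sum_n\gamma_n^2\Big)^{1/2},\qquad\kappa=1-\sqrt2\,\theta-2\sum_n\alpha_n\gamma_n.$$

We need two lemmas. The first is a standard type of subspace perturbation bound. The second is related to curvature estimates for fixed-rank matrices, such as those in [7].

**Lemma 3.** *Let $S$ and $A$ be matrices of the same size with $R$ rows. Suppose $\sigma_R(S)>0$, and let $Q$ be the row projector of $S$. If $P$ is a projector of rank at most $R$ with $AP=A$, then*

$$\|Q^\perp P\|\le\|QP^\perp\|\le\|S-A\|/\sigma_R(S).$$

*Proof.* We have $\|Q^\perp P\|^2=\operatorname{rank}P-\|QP\|^2\le R-\|QP\|^2=\|QP^\perp\|^2$. Moreover, $QP^\perp=S^\dagger(S-A)P^\perp$. ∎

**Lemma 4.** *Fix a mode $n$, omitted from the subscripts, and a product projector $\Pi$ with $S\Pi=S$. There is a matrix $\Lambda$ with $\|\Lambda\|\le\gamma g$ such that every $Y$ of the size of $W$ with $\operatorname{rank}Y\le R$ and $Y\Pi=Y$ satisfies*

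$$\|E-Y''\|^2\ge\|F\|^2+b^2-2\operatorname{Re}\langle\Lambda,Y'-S\rangle-2\gamma ab-2\alpha\gamma a^2,$$

*where $a=\|Y'-S\|$ and $b=\|Y''-EQ\|$.*

*Proof.* Let $K=ES^\dagger=EQS^\dagger$. Then $KS=EQ$, $\|K\|_2\le\alpha$ and $\|K\|\le g/s$. Set $\Lambda=K^HF\Pi$, so that $\|\Lambda\|\le\gamma g$. With $M=Y''-KY'$,

$$Y''-EQ=K(Y'-S)+M,\qquad\|M\|\le b+\alpha a.$$

Since $(Y'-S)\Pi=Y'-S$, we have $\langle F,K(Y'-S)\rangle=\langle\Lambda,Y'-S\rangle$.

Let $P$ be the row projector of $Y$. The matrix $M$ is a left multiple of $Y$, so $M=MP=M\Pi$. Also $\Pi Q=Q$, so $F\Pi Q=FQ=0$. Lemma 3 now gives

$$|\langle F,M\rangle|=|\langle F\Pi Q^\perp P,M\rangle|\le\|F\Pi\|_2\,\frac as\,\|M\|\le\gamma a(b+\alpha a).$$

Insert these relations into $\|E-Y''\|^2=\|F\|^2+b^2-2\operatorname{Re}\langle F,Y''-EQ\rangle$. ∎

**Theorem 5.** *Let $N$ and $\mathbf m$ be arbitrary. Suppose that all $s_n>0$ and that $\kappa>0$. Then*

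$$\varepsilon_{\rm SeMP}-G-\frac{\theta^2}{\kappa}G\ \le\ \varepsilon^\star\ \le\ \varepsilon_{\rm SeLRAP}\ \le\ \varepsilon_{\rm SeMP}-G,\tag{7}$$

*and consequently*

$$\varepsilon_{\rm SeLRAP}-\varepsilon^\star\le\frac{\theta^2}{\kappa+\theta^2}\,(\varepsilon_{\rm SeMP}-\varepsilon^\star).\tag{8}$$

*Moreover, every $\mathcal Y^\circ\in\mathbb L_1$ with $\|\mathcal X-\mathcal Y^\circ\|^2\le\varepsilon_{\rm SeLRAP}$, and in particular every $\mathcal X^\star$, satisfies*

$$\|\mathcal Y^\circ-\hat{\mathcal X}_{\rm SeLRAP}\|\le2\theta\sqrt G/\kappa.\tag{9}$$

*Proof.* The idea is to carry a strongly convex quadratic lower bound on the cost backward through the modes.

*Step 1: restriction.* Fix any $\mathcal Y^\circ\in\mathbb L_1$. Let $\mathbb V_m$ be the sum of the column spaces of $\mathcal Y^\circ_{\langle m\rangle}$ and $\mathcal Z^{(m)}_{\langle m\rangle}$, so that $\dim\mathbb V_m\le2R_m$. Let $\mathbb M_n$ consist of the tensors in $\mathbb L_n$ whose mode-$m$ fibers lie in $\mathbb V_m$ for every $m\ge n$.

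Then $\mathcal Y^\circ\in\mathbb M_1$, and downward induction gives $\mathcal Z^{(n)}\in\mathbb M_n$. The mode-$n$ product with $U_n^H$ maps $\mathbb M_n$ into $\mathbb M_{n+1}$. Lemma 4 applies to the mode-$n$ unfoldings of all tensors in $\mathbb M_n$, with the single product projector defined by the spaces $\mathbb V_m$, $m>n$.

*Step 2: the induction hypothesis.* Put

$$\theta_n=\Big(\sum_{m\ge n}\gamma_m^2\Big)^{1/2},\qquad\kappa_n=1-\sqrt2\,\theta_n-2\sum_{m\ge n}\alpha_m\gamma_m,\qquad h_n=\sum_{m\ge n}\gamma_mg_m.$$

Thus $0<\kappa=\kappa_1\le\dots\le\kappa_{N+1}=1$. We claim that there are tensors $\mathcal C^{(n)}\in\mathbb T_n$, not necessarily of low mrank, such that

$$\|\mathcal W^{(n)}-\mathcal Y\|^2\ge\bar r_n-\frac{h_n^2}{\kappa_n}+\kappa_n\|\mathcal Y-\mathcal C^{(n)}\|^2\qquad\text{for all }\mathcal Y\in\mathbb M_n.\tag{10}$$

For $n=N+1$, take $\mathcal C^{(N+1)}=\mathcal W^{(N+1)}$.

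*Step 3: the induction step.* Assume (10) at level $n+1$, and let $C=\mathcal C^{(n+1)}_{\langle n\rangle}$. Applying it to $\mathcal Z^{(n+1)}$ and using $r_{n+1}\le\bar r_{n+1}$ gives

$$w:=\kappa_{n+1}\|C-S_n\|\le h_{n+1}.$$

Let $Y$ be the mode-$n$ unfolding of $\mathcal Y\in\mathbb M_n$. Let $a$, $b$ and $\Lambda$ be as in Lemma 4, and put $D=Y'-S_n$. We first check that

$$2\gamma_nab+2\alpha_n\gamma_na^2\le(\kappa_{n+1}-\kappa_n)a^2+(1-\kappa_n)b^2.\tag{11}$$

This is clear if $\gamma_n=0$. Otherwise,

$$2\gamma_nab\le\frac{\gamma_n^2}{\sqrt2\,\theta_n}a^2+\sqrt2\,\theta_nb^2,\qquad\gamma_n^2=\theta_n^2-\theta_{n+1}^2\le2\theta_n(\theta_n-\theta_{n+1}),$$

and (11) follows from the definition of $\kappa_n$.

Combining (2), the induction hypothesis, Lemma 4 and (11), we obtain

$$\|W_n-Y\|^2\ge\bar r_n-\frac{h_{n+1}^2}{\kappa_{n+1}}+\kappa_{n+1}\|Y'-C\|^2-(\kappa_{n+1}-\kappa_n)a^2-2\operatorname{Re}\langle\Lambda,D\rangle+\kappa_nb^2.$$

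Set $V=\kappa_{n+1}(C-S_n)+\Lambda$. This matrix does not depend on $Y$, and $\|V\|\le w+\gamma_ng_n$. Expanding $Y'-C=D-(C-S_n)$ and completing the square turns the right-hand side into

$$\bar r_n-\frac{h_{n+1}^2-w^2}{\kappa_{n+1}}-\frac{\|V\|^2}{\kappa_n}+\kappa_n\Big(\|D-V/\kappa_n\|^2+b^2\Big).$$

Because $w\le h_{n+1}$ and $\kappa_n\le\kappa_{n+1}$, the two subtracted terms sum to at most

$$\frac{h_{n+1}^2-w^2+(w+\gamma_ng_n)^2}{\kappa_n}\le\frac{(h_{n+1}+\gamma_ng_n)^2}{\kappa_n}=\frac{h_n^2}{\kappa_n}.$$

Define $\mathcal C^{(n)}_{\langle n\rangle}=U_n(S_n+V/\kappa_n)+E_nQ_n$. Then $\|\mathcal Y-\mathcal C^{(n)}\|^2=\|D-V/\kappa_n\|^2+b^2$, which proves (10).

*Step 4: conclusion.* By Cauchy–Schwarz, $h_1\le\theta\sqrt G$. Taking $\mathcal Y^\circ=\mathcal X^\star$ in (10) with $n=1$, and using (5), gives (7).

For (8), let $x=\varepsilon_{\rm SeLRAP}-\varepsilon^\star$ and $y=\varepsilon_{\rm SeMP}-\varepsilon_{\rm SeLRAP}$. By (7), $\kappa x\le\theta^2G\le\theta^2y$, so $(\kappa+\theta^2)x\le\theta^2(x+y)$.

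For (9), both $\mathcal Y^\circ$ and $\mathcal Z^{(1)}$ have squared error at most $\bar r_1$. By (10), each lies within $h_1/\kappa$ of $\mathcal C^{(1)}$. ∎

In particular, under the hypotheses of Theorem 5, SeLRAP strictly improves on SeMP unless SeMP is already globally optimal.

### 3.4. Computable and a priori bounds

Define

$$\tau^2=\sum_{n=1}^N\frac{\sigma_{R_n+1}(W_n)^2}{s_n^2},\tag{12}$$

with $\tau=\infty$ if some $s_n=0$. The numerators are the squares of the first discarded singular values. For $n<N$, $s_n$ is the smallest singular value of the $R_n\times R_n$ triangular factor that [6, Algorithm 1] computes to form $Q_n$, and $s_N=\sigma_{R_N}(W_N)$.

**Corollary 6.** *If $\tau\le1/4$, then*

$$\varepsilon_{\rm SeLRAP}-\varepsilon^\star\le2\tau^2(\varepsilon_{\rm SeMP}-\varepsilon^\star),\qquad\varepsilon_{\rm SeLRAP}\le(1+2\tau^4)\varepsilon^\star,$$

*and $\|\hat{\mathcal X}_{\rm SeLRAP}-\mathcal X^\star\|\le4\tau^2\sqrt{\varepsilon^\star}$.*

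*Proof.* Both $\gamma_n$ and $\alpha_n$ are at most $\|E_n\|_2/s_n$. Hence $\theta\le\tau$ and $\kappa\ge1-\sqrt2\tau-2\tau^2>0.52$. The first bound follows from (8).

Let $P$ be the row projector of $W_n'$. Since $E_n=E_nP^\perp$, Lemma 3 gives

$$g_n\le\|E_n\|_2\|Q_nP^\perp\|\le\|E_n\|_2\sqrt{r_{n+1}}/s_n.$$

By (5), $G\le\tau^2\bar r_1$. Now (7) yields $\varepsilon^\star\ge(1-\tau^4/0.52)\bar r_1$, so $\varepsilon_{\rm SeLRAP}\le\bar r_1\le(1+2\tau^4)\varepsilon^\star$. The last bound follows from (9). ∎

The hypothesis holds whenever the optimal error is small compared with the retained singular values, with no dependence on $N$.

**Corollary 7.** *Let $\varsigma=\min_n\sigma_{R_n}(\mathcal X_{\langle n\rangle})>0$ and $\rho=\sqrt{\varepsilon^\star}/\varsigma$. If $\rho\le1/6$, then $\tau^2\le\frac32\rho^2$. Hence*

$$\varepsilon_{\rm SeLRAP}-\varepsilon^\star\le3\rho^2(\varepsilon_{\rm SeMP}-\varepsilon^\star),\qquad\varepsilon_{\rm SeLRAP}\le(1+5\rho^4)\varepsilon^\star.$$

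*Proof.* We first show that $\varepsilon_{\rm SeMP}\le\frac{34}{33}\varepsilon^\star$. Let $Y_n$ be the mode-$n$ unfolding of $\mathcal X^\star\bullet_{m<n}U_m^H$, and put $d_n=\|E_n-Y_n''\|^2$. By (2), $\sum_nd_n\le\varepsilon^\star$ and $\|W_n'-Y_n'\|^2\le\varepsilon^\star$.

Suppose inductively that $e_m\le\frac{34}{33}d_m$ for all $m<n$. The matrix $\mathcal X_{\langle n\rangle}\mathcal X_{\langle n\rangle}^H-W_nW_n^H$ is positive semidefinite, with trace $\sum_{m<n}e_m\le2\varepsilon^\star$. Therefore

$$\sigma_{R_n}(W_n')^2=\sigma_{R_n}(W_n)^2\ge\varsigma^2-2\varepsilon^\star\ge\tfrac{34}{36}\varsigma^2\ge34\,\varepsilon^\star.$$

Let $P$ be the row projector of $Y_n$. Lemma 3 with $S=W_n'$ and $A=Y_n'$, together with $E_n(W_n')^H=0$, gives $\|E_nP\|^2\le e_n/34$. Thus $d_n\ge\|E_nP^\perp\|^2\ge\frac{33}{34}e_n$, which completes the induction.

Next, $\mathcal Z^{(n+1)}\bullet_{m\le n}U_m$ has squared distance $\sum_{m\le n}e_m+r_{n+1}\le\varepsilon_{\rm SeMP}$ from $\mathcal X$. Its mode-$n$ unfolding has the same nonzero singular values as $S_n$. Weyl's inequality gives $s_n\ge\varsigma-\sqrt{\varepsilon_{\rm SeMP}}$, and so

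$$\tau\le\frac{\sqrt{\varepsilon_{\rm SeMP}}}{\varsigma-\sqrt{\varepsilon_{\rm SeMP}}}\le1.222\,\rho.$$

Corollary 6 now applies. ∎

## 4. Applications

### 4.1. Low-mrank signals in Gaussian noise

In the next result the noise has Frobenius norm about $I^{N/2}$, which may far exceed that of the signal. Here the restriction to product projectors in (6) is essential to the argument.

**Theorem 8.** *Fix $N\ge3$ and $\mathbf m$, and let $I_1=\dots=I_N=I\to\infty$. Let $\mathcal X=\mathcal T+\mathcal B$, where $\mathcal T$ is deterministic with mrank $\mathbf m$ and $\mathcal B$ has independent standard complex Gaussian entries. Suppose that $\lambda=\min_n\sigma_{R_n}(\mathcal T_{\langle n\rangle})$ satisfies $\lambda/I^{N/4}\to\infty$. Then, with probability tending to one,*

$$\varepsilon_{\rm SeLRAP}-\varepsilon^\star\le O(I/\lambda^2)\,(\varepsilon_{\rm SeMP}-\varepsilon^\star),$$

$$\|\hat{\mathcal X}_{\rm SeLRAP}-\mathcal X^\star\|=O\Big(\frac{I^{(N+1)/2}}{\lambda^2}+\frac I\lambda\Big)=o(\sqrt I),$$

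*and $\|\hat{\mathcal X}_{\rm SeLRAP}-\mathcal T\|=O(\sqrt I)$. The implied constants depend only on $N$ and $\mathbf m$.*

*Proof. Step 1: uniform noise bounds.* For fixed unit vectors $u_1,\dots,u_n$, the variable $\|\mathcal B\bullet_{m\le n}u_m^H\|^2$ is a sum of $I^{N-n}$ independent standard exponentials. Its deviation from $I^{N-n}\prod_m\|u_m\|^2$ is a Hermitian form in each $u_m$.

The supremum of the absolute deviation over unit vectors is therefore at most $2^n$ times its maximum over a product of $1/4$-nets, each of size at most $9^{2I}$. Bernstein's inequality and a union bound (see [11, Chapters 2 and 4]) show that, with probability tending to one, this supremum is $O(I^{(N-n+1)/2}+I)$ for every $n\le N$. We work on this event.

Let $\mathcal T^{(n)}$ and $\mathcal B^{(n)}$ be the contractions of $\mathcal T$ and $\mathcal B$ with $U_m^H$, $m<n$. Let $T_n$ and $B_n$ be their mode-$n$ unfoldings, and let $H_n$ be the number of columns of $B_n$. Summing over the boundedly many columns of the $U_m$ gives

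$$\|B_nB_n^H-H_n\mathrm{Id}\|_2=O(I^{N/2}),\qquad\|B_n\Pi\|=O(\sqrt I)\tag{13}$$

for every product projector $\Pi$. The second bound uses the case $n=N$ of the supremum. It also holds when $\Pi$ is replaced by $Q_n$ or by the row projector of $T_n$, since their ranges lie in that of a product projector.

*Step 2: dimension reduction.* Put $\delta=I^{N/2}/\lambda+\sqrt I=o(\lambda)$. We show by induction that $\|T_n''\|=O(\delta)$, using a Gram matrix splitting in the manner of [1]. The bounds for the earlier modes imply $\sigma_{R_n}(T_n)\ge\lambda-O(\delta)$.

Let $Q$ be the row projector of $T_n$, and let $A=W_nQ=T_n+B_nQ$. Then $A$ has rank $R_n$ and, for large $I$, $\sigma_{R_n}(A)\ge\lambda/2$. By (13),

$$W_nW_n^H=AA^H+H_n\mathrm{Id}+\Delta,\qquad\|\Delta\|_2=O(I^{N/2}).$$

Let $P=U_nU_n^H$, and let $P_A$ project onto the column space of $A$. Since $P$ maximizes $\operatorname{tr}(PW_nW_n^H)$ among projectors of rank $R_n$,

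$$\|P^\perp A\|^2\le\operatorname{tr}\big((P-P_A)\Delta\big)\le\sqrt{2R_n}\,\|\Delta\|_2\|P-P_A\|.$$

Also $\|P-P_A\|=\sqrt2\|P^\perp P_A\|\le\sqrt2\|P^\perp A\|/\sigma_{R_n}(A)$. Thus $\|P^\perp A\|=O(I^{N/2}/\lambda)$, and $\|T_n''\|\le\|P^\perp A\|+\|B_nQ\|=O(\delta)$.

It follows that $\sigma_{R_n}(T_n')\ge\lambda-O(\delta)$, so $T_n'$ and $T_n$ have the same row space. Hence $T_n=(U_n+J_n)T_n'$, where $J_n=T_n''(T_n')^\dagger$ has norm $o(1)$.

*Step 3: projection.* We show by downward induction that $\|\mathcal Z^{(n)}-\mathcal T^{(n)}\|=O(\sqrt I)$. For $n=N+1$, the difference has boundedly many entries, each $O(\sqrt I)$. If the bound holds at $n+1$, then

$$\|T_nQ_n^\perp\|=\|(U_n+J_n)(T_n'-S_n)Q_n^\perp\|=O(\sqrt I).$$

The identity $W_nQ_n-T_n=B_nQ_n-T_nQ_n^\perp$ and (13) give the bound at $n$. The case $n=1$ is the last assertion of the theorem.

*Step 4: the parameters.* By Steps 2 and 3, $s_n\ge\lambda-O(\delta)$. For every product projector $\Pi$,

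$$\|F_n\Pi\|_2\le\|T_nQ_n^\perp\|+\|B_n\Pi\|+\|B_nQ_n\|=O(\sqrt I).$$

Furthermore, $g_n\le\|T_n''\|+\|B_nQ_n\|=O(\delta)$. Therefore $\theta=O(\sqrt I/\lambda)$, $\alpha_n=o(1)$, $\kappa\to1$ and $\sqrt G=O(\delta)$. Now apply (8) and (9). ∎

For third-order tensors, $\sqrt I$ is the order of the minimax estimation error found in [13] for the real model. On that scale, SeLRAP and the exact least-squares estimator agree asymptotically.

### 4.2. Deflation

**Remark 9.** The deflationary block-term algorithm of [6] replaces a block $\mathcal Y^\circ$ by an approximation of $\mathcal X=\mathcal Y^\circ+\mathcal E$, where $\mathcal E$ is the current residue. Its monotonicity was proved there assuming best approximations. Suppose that SeLRAP is used and that the hypotheses of Theorem 5 hold for $\mathcal X$. By (9), every update that moves the block by more than $2\theta\sqrt G/\kappa$ strictly decreases the residue norm. This does not by itself prove convergence.

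## 5. Sharpness of the bounds

### 5.1. The gap-dependent estimates

**Proposition 10.** *The bound (8) is asymptotically attained along a family with $\theta\to0$. The exponents in the two bounds on $\varepsilon_{\rm SeLRAP}$ in each of Corollaries 6 and 7 are optimal. Moreover, $\varepsilon_{\rm SeMP}/\varepsilon^\star-1$ can be of order $\rho^2$ and $\tau^2$ as these parameters tend to zero.*

*Proof.* Let $0<t\le v\le1/2$, $p=t^2$ and $\mathbf m=(1,1,1)$. Consider the $2\times2\times2$ tensor whose slices along the first mode are

$$X_1=\begin{pmatrix}1&0\\0&t\end{pmatrix},\qquad X_2=\begin{pmatrix}-p&v\\0&t\end{pmatrix}.$$

The slices are orthogonal and $\|X_1\|>\|X_2\|$, so each $U_n$ is the first coordinate vector. One finds $s_n=1$ and

$$G=p^2,\qquad\varepsilon_{\rm SeLRAP}=\theta^2=v^2+2t^2,\qquad\varepsilon_{\rm SeMP}=\tau^2=v^2+2t^2+p^2.$$

Now take mode-2 factor $(1,0)^T$, mode-3 factor $(1,-pv)^T$, and the optimal mode-1 factor. This approximation has squared norm

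$$\frac{1+p^2(1+v^2)^2}{1+p^2v^2}=1+p^2+p^2v^2\,\frac{1+v^2-p^2}{1+p^2v^2}\ge1+p^2+p^2v^2.$$

The output of SeLRAP has squared norm $1+p^2$. Hence $\varepsilon_{\rm SeLRAP}-\varepsilon^\star\ge p^2v^2$, and

$$\frac{\varepsilon_{\rm SeLRAP}-\varepsilon^\star}{\varepsilon_{\rm SeMP}-\varepsilon^\star}\ge\frac{v^2}{1+v^2}.$$

With $t=v^2$ and $v\to0$, this lower bound and the factor in (8) are both $(1+o(1))\theta^2$.

With $t=v\to0$, we have $\tau^2\sim3v^2$ and $\rho^2\le\varepsilon^\star\le3v^2$. In this case

$$\varepsilon_{\rm SeLRAP}/\varepsilon^\star\ge1+v^4/3,\qquad\varepsilon_{\rm SeMP}/\varepsilon^\star\ge1+v^2/3,$$

which proves the remaining statements. ∎

### 5.2. Worst-case constants

Without a gap condition, the factor 3 of Theorem 1 can still be lowered and extended.

**Proposition 11.** *(i) For every $N$ and $\mathbf m$, $\varepsilon_{\rm SeLRAP}\le N\varepsilon^\star$. For $N\ge3$, no smaller constant works for all $\mathbf m$.*

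*(ii) Let $N=3$, $\mathbf m=(1,L,L)$, $I_1\ge2$ and $L<M=\min\{I_2,I_3\}$. Then $\varepsilon_{\rm SeLRAP}\le(2-L/M)\varepsilon^\star$, and this constant is optimal.*

*Proof.* (i) The upper bound follows from Theorem 2 and the bound for SeMP.

For the lower bound we use the $4\times\dots\times4$ tensor of [5, Definition 4.1], with $\mathbf m=(3,\dots,3)$ and $\eta>0$. Its nonzero entries are $\sqrt{1+\eta}$ at $(1,\dots,1)$ and at the permutations of $(3,2,\dots,2)$, and $1$ at the permutations of $(4,3,\dots,3)$. It is shown in [5, §4.2] that SeMP keeps the first three coordinates in every mode, that $\varepsilon_{\rm SeMP}=N$, and that $\varepsilon^\star\le1+\eta$.

The only nonzero column of $E_n$ has index $(3,\dots,3)$. That column vanishes in the mode-$n$ unfolding of $\mathcal W^{(N+1)}\bullet_{m>n}U_m$. The induction in the proof of Theorem 2 therefore gives $g_n=0$ for every $n$, so $\varepsilon_{\rm SeLRAP}=N$.

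(ii) Write $\sigma_j=\sigma_j(\mathcal X_{\langle1\rangle})$, and view $\mathcal W^{(2)}$ as a matrix $\sigma_1V$ with $\|V\|=1$. Let $c\ge L/M$ be the sum of the $L$ largest squared singular values of $V$. Then $\varepsilon_{\rm SeMP}=\|\mathcal X\|^2-\sigma_1^2c$.

We can write $\mathcal X^\star=a\otimes Y$ with $\|Y\|=1$ and $\operatorname{rank}Y\le L$. The Eckart–Young theorem gives $|\langle V,Y\rangle|^2\le c$, so

$$\|\mathcal X\|^2-\varepsilon^\star=\|\mathcal X^\star\|^2\le\sigma_1^2c+\sigma_2^2(1-c).$$

Since $\sigma_2^2\le\varepsilon^\star$, we obtain $\varepsilon_{\rm SeMP}\le(2-c)\varepsilon^\star$, and Theorem 2 gives the bound.

For optimality, let the first slice be a diagonal matrix $D$ with $M$ distinct positive diagonal entries and $\|D\|>1$. Let the second slice have a single entry $1$ in position $(1,2)$, and let the others vanish. Then $\mathcal Z^{(2)}$ is the rank-$L$ truncation of $D$, which is orthogonal to the second slice. As the diagonal entries tend to $M^{-1/2}$, we get $\varepsilon_{\rm SeLRAP}\to2-L/M$, while $\varepsilon^\star\le\|D\|^2\to1$. ∎

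## 6. Conclusion

SeLRAP is never less accurate than SeMP, whatever the order and mrank. Under a gap condition that can be checked from the algorithm's factorizations, its backward stage reduces the worst-case relative excess error from second to fourth order in the gap ratio. The constants do not depend on the order. In the Gaussian model of Theorem 8, the same analysis places its output within $o(\sqrt I)$ of the global minimizer.

We have not optimized the thresholds $\tau\le1/4$ and $\rho\le1/6$. Their largest admissible values remain open, as does the convergence of deflation with inexact block updates.

## References

[1] T. T. Cai and A. Zhang, *Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics*, Ann. Statist., 46 (2018), pp. 60–89.

[2] A. P. da Silva, P. Comon, and A. L. F. de Almeida, *A finite algorithm to compute rank-1 tensor approximations*, IEEE Signal Process. Lett., 23 (2016), pp. 959–963.

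[3] L. De Lathauwer, B. De Moor, and J. Vandewalle, *A multilinear singular value decomposition*, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 1253–1278.

[4] L. De Lathauwer, B. De Moor, and J. Vandewalle, *On the best rank-1 and rank-$(R_1,R_2,\dots,R_N)$ approximation of higher-order tensors*, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 1324–1342.

[5] M. Fahrbach and M. Ghadiri, *A tight lower bound for the approximation guarantee of higher-order singular value decomposition*, arXiv:2508.06693, 2025.

[6] J. H. de M. Goulart and P. Comon, *Non-iterative low-multilinear-rank tensor approximation with application to decomposition in rank-$(1,L,L)$ terms*, preprint hal-01516167, 2017.

[7] O. Koch and C. Lubich, *Dynamical low-rank approximation*, SIAM J. Matrix Anal. Appl., 29 (2007), pp. 434–454.

[8] H. Lebeau, F. Chatelain, and R. Couillet, *A random matrix approach to low-multilinear-rank tensor approximation*, arXiv:2402.03169, 2024.

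[9] Y. Luo, G. Raskutti, M. Yuan, and A. R. Zhang, *A sharp blockwise tensor perturbation bound for orthogonal iteration*, J. Mach. Learn. Res., 22 (2021).

[10] N. Vannieuwenhoven, R. Vandebril, and K. Meerbergen, *A new truncation strategy for the higher-order singular value decomposition*, SIAM J. Sci. Comput., 34 (2012), pp. A1027–A1052.

[11] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[12] Y. Xu, *On the convergence of higher-order orthogonality iteration*, arXiv:1504.00538, 2015.

[13] A. Zhang and D. Xia, *Tensor SVD: Statistical and computational limits*, IEEE Trans. Inform. Theory, 64 (2018), pp. 7311–7338.
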